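# Exact simplex pivots in nearly linear time for singularly perturbed linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear programs with $m$ constraints and $n\ge m$ variables whose data are polynomials of degree at most $p$ in a small parameter. We show that an iteration of the asymptotic simplex method, with Dantzig's or Bland's rule, can be performed exactly in $\tilde O(mnp)$ arithmetic operations, whatever the order of the pole of the inverse basis matrix. Up to logarithmic factors this is the size of the data. For an ordinary linear program with $\tau$-bit integer data, an exact iteration takes $\tilde O(mn\tau)$ bit operations, a factor $m$ below integer-preserving pivoting. Both bounds are deterministic and hold for every iteration, after a set-up that costs as much as $m$ iterations. They rest on a data structure that maintains the Smith form and a compressed exact inverse of any nonsingular polynomial or integer matrix under rank-one updates.

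**Key words.** asymptotic simplex method, singular perturbations, exact pivoting, Smith form

**AMS subject classifications.** 90C05, 90C31, 15A21, 68W30

**Abbreviated title.** Nearly linear exact pivots

## 1 Introduction

Consider the linear program

$$\min_x\ c(\varepsilon)x \tag{1}$$

subject to

$$A(\varepsilon)x=b(\varepsilon),\qquad x\ge 0. \tag{2}$$

All entries are real polynomials of degree at most $p$, where $p\geq1$, and the $m\times n$ matrix $A(\varepsilon)$ has rank $m$ for small $\varepsilon>0$.

**Definition 1** *A set $B$ of $m$ column indices is an* a-feasible *(an* a-optimal*) basis if it is a feasible (an optimal) basis of (1), (2) for every sufficiently small $\varepsilon>0$.*

Jeroslow [13] found a-optimal bases by running the simplex method over the ordered field of rational functions. The difficulty is the cost of a pivot. The tableau has about $mn$ entries of degree about $mp$, so it is $m$ times larger than the data. Truncating Laurent series does not remove this factor, because $A_B^{-1}(\varepsilon)$ can have a pole at zero of order $s$ as large as $mp$. The same factor $m$ appears when an ordinary linear program is solved in exact rational arithmetic. Two examples suggest why it can be avoided.

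**Example 1** Let $J$ have ones on the superdiagonal and zeros elsewhere. The inverse of $\varepsilon I-J$ has a pole of order $m$. Modulo polynomials, however, its $(i,j)$ entry is $\varepsilon^{i-1}\cdot\varepsilon^{m-j}/\varepsilon^m$, so it is a single outer product. The inverse of $\varepsilon I$ needs $m$ outer products, but each has a denominator of degree one. In both cases the degrees add up to $m$.

**Example 2** The inverse of $I-2^\tau J$ is an integer matrix that occupies $\Theta(m^3\tau)$ bits. Yet it is obtained by rounding down the entries of the rank-one matrix $(2^{\tau(j-i)})_{i,j}$.

The cost of an asymptotic pivot has been studied mainly for $p=1$. Lamond [15] expanded the inverse basis in $O(sm^3)$ operations and Huang [12] in $O(m^3)$. Lamond [16] gave an $O(m^2)$ update for simple poles. Filar, Altman and Avrachenkov [8] updated the two Laurent coefficients that determine all others in $O(sm^2)$ operations. This is cubic for high-order poles, and their pricing step may need order $m$ further terms of the series. For general $p$, a basis system can be solved afresh in $\tilde O(m^\omega p)$ operations [19], where $\omega$ is the exponent of matrix multiplication. Throughout, $\tilde O$ hides powers of the logarithms of the parameters.

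For integer data, Edmonds' pivot [6] takes $\tilde O(m^2n\tau)$ bit operations. Updating an exact factorization takes $\tilde O(m^3\tau)$ [7], and solving afresh takes $\tilde O(m^\omega\tau)$ [20]. Approximate updates, whose precision depends on the condition number, are analysed in [1].

A related problem is to maintain the Frobenius form of an $m\times m$ matrix under rank-one updates. Frandsen and Sankowski [9] use $\tilde O(km^2)$ operations when there are $k$ invariant factors. Karczmarz and Sankowski [14] also maintain explicit similarity transforms when $k=1$. Both methods are randomized.

We prove the following deterministic worst-case bounds. None uses fast matrix multiplication, and each follows a set-up costing as much as $m$ steps.

- An exact iteration for (1), (2) takes $\tilde O(mnp)$ arithmetic operations (Theorem 1). If the coefficients are $\tau$-bit integers, it takes $\tilde O(m^2np\tau)$ bit operations (Theorem 3).
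- An exact iteration for an unperturbed program with $\tau$-bit integer data takes $\tilde O(mn\tau)$ bit operations, however ill-conditioned the bases are (Theorem 2).
- The Frobenius form of any matrix over any field, with both transforms, can be updated in $\tilde O(m^2)$ field operations (Corollary 1).

The first two statements concern the cost of an iteration with Dantzig's or Bland's rule. They say nothing about the number of iterations.

The compressed form in Example 1 is the outer product adjoint formula of Storjohann [21]; see also [2]. Those papers compute it for a fixed matrix. We show how to update it in time nearly linear in its length, and we construct an updatable counterpart for the integer parts in Example 2. The counterpart uses Stewart's QLP decomposition [18], an observation of Björck and Paige [3], a determinant argument of the kind used in [5], and global rebuilding [17].

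The next section isolates the operations that the simplex method needs.

## 2 The simplex tableau

For a basis $B$ put

$$M=\begin{bmatrix}A_B&0\\-c_B&1\end{bmatrix},\qquad C=\begin{bmatrix}I&0&A&b\\0&1&-c&0\end{bmatrix},\qquad T=M^{-1}C .$$

The last row of the tableau $T$ contains the multipliers $\lambda=c_BA_B^{-1}$ and the reduced costs $\lambda A-c$. Its columns contain $x_B=A_B^{-1}b$ and the candidates $y_k=A_B^{-1}a_k$ for the entering column. An iteration reads one row and two columns of $T$, makes $O(n)$ comparisons of entries or their ratios, and replaces one column of $M$.

We treat a more general problem. Let $R$ be $K[\varepsilon]$, for a field $K$, or $\mathbb Z$, and let $F$ be its field of fractions. The *size* of a polynomial is its degree, and that of an integer is the binary logarithm of its absolute value. Zero has size zero. We count operations in $K$ in the first case and bit operations in the second. Products, divisions with remainder and extended greatest common divisors of elements of size at most $h$ cost $\tilde O(h+1)$ [10].

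After renaming the dimensions, $M\in R^{m\times m}$ is nonsingular, $C\in R^{m\times n}$ is fixed, the first $m$ columns of $C$ form the identity, and $T=M^{-1}C$. An *update* replaces $M$ by a nonsingular matrix $M'=M+fg^{\top}$, where $f,g\in R^m$. An integer $\tau\ge1$ bounds the sizes of the entries of $C$, of every $M$ that occurs, and of the vectors $f,g$. Thus $\det M$ has size $\tilde O(m\tau)$.

**Definition 2** *A* fast tableau *is a deterministic data structure that occupies space $\tilde O(mn\tau)$, stores $\det M$ and the Smith form of $M$, and has the following worst-case costs:*

*(i) $\tilde O(m\tau)$ for returning an entry of $T$ exactly;*

*(ii) $\tilde O(mn\tau)$ for returning $Tf$ or $g^\top T$ exactly, for vectors over $R$ with entries of size at most $\tau$;*

*(iii) $\tilde O(mn\tau)$ for an update, and for the set-up when $M=I$.*

Any nonsingular $M$ can be reached from $I$, up to the order of its columns, in $m$ updates. Take its columns in turn and express each in the current basis by (ii). By linear independence, one of the remaining original unit columns has a nonzero coefficient, and we replace that column. This increases $\tau$ by at most one. The resulting permutation is recorded and applied to later inputs and answers.

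With $\delta=\det M$, the Sherman–Morrison formula reads

$$T'=T+\frac{uv^\top}{\delta\delta'},\qquad u=\delta M^{-1}f,\quad v^\top=-\delta\,g^\top T,\quad \delta'=\det M'=\delta+g^\top u. \tag{3}$$

The vectors $u,v$ have entries in $R$ of size $\tilde O(m\tau)$, and operation (ii) supplies them. The task is to keep the terms added by (3) from accumulating.

## 3 A nearly linear asymptotic simplex method

We first represent $T$ modulo $R$. This part applies to both rings.

A *chain module* is a module

$$G=R/(s_1)\oplus\dots\oplus R/(s_r),\qquad s_r\mid s_{r-1}\mid\dots\mid s_1\ne0 .$$

We denote its standard generators by $z_1,\dots,z_r$. Its *weight* is $W=r+\sum_k\operatorname{size}(s_k)$. A *character* is an $R$-linear map $\chi:G\to F/R$. We store an element $\xi$ by its coordinates $\xi^{(k)}$ and a character by the residues $\chi^{(k)}=s_k\chi(z_k)$, both modulo $s_k$. Then

$$\chi(\xi)=\sum_k \chi^{(k)}\xi^{(k)}/s_k \pmod R. \tag{4}$$

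The characters form a chain module $G^*$ with the same moduli, and the symmetry of (4) identifies $G^{**}$ with $G$. A set generates $G$ exactly when no nonzero character vanishes on it.

Evaluating (4) costs $\tilde O(W)$ if the fractions are added in the order $k=r,\dots,1$. Multiplying an element by a scalar of size $h$ costs $\tilde O(W+h)$ if the scalar is reduced successively modulo $s_1,s_2,\dots$

**Definition 3** *A* realization *of $T$ consists of a chain module $G$, elements $\xi_1,\dots,\xi_n$ and characters $\chi_1,\dots,\chi_m$ such that $\chi_i(\xi_j)=T_{ij}$ modulo $R$. It is* minimal *if both of the modules*

$$\mathcal K=\{\xi:\chi_i(\xi)=0\text{ for all }i\},\qquad \mathcal K^*=\{\chi:\chi(\xi_j)=0\text{ for all }j\}$$

*are zero.*

In a minimal realization the $\xi_j$ generate $G$ and the $\chi_i$ generate $G^*$. The map $(\chi_1,\dots,\chi_m)$ is injective, and its image is generated by the columns of $T$. Since $C$ contains the identity, this map gives

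$$G\ \cong\ M^{-1}R^m/R^m\ \cong\ R^m/MR^m. \tag{5}$$

We discard unit moduli. The remaining $s_k$ are then the nonunit invariant factors of $M$, so

$$W\le m+\operatorname{size}(\det M)=\tilde O(m\tau).$$

A minimal realization therefore stores the Smith form and performs (i) and (ii) modulo $R$ within the required bounds. For instance, $(Tf)_i=\chi_i(\sum_jf_j\xi_j)$ modulo $R$.

Now let $R=K[\varepsilon]$. To recover polynomial parts, put $t=1/\varepsilon$ and

$$\hat M=t^{2\tau+1}M,\qquad \hat C=[\,I,\ t^\tau C\,],\qquad \hat T=\hat M^{-1}\hat C=[\,t^{-2\tau-1}M^{-1},\ t^{-\tau-1}T\,]. \tag{6}$$

The matrices $\hat M,\hat C$ have entries in $K[t]$ of degree at most $2\tau+1$. We store $\delta$, a minimal realization of $T$ over $K[\varepsilon]$, and a minimal realization of $\hat T$ over $K[t]$.

When $M=I$, the first realization has $G=0$. The second has $G=(K[t]/(t^{2\tau+1}))^m$, with the columns of $\hat C$ as elements and the unit vectors as characters.

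**The method.** Take $K=\mathbb R$ and $\tau=p$, and let an a-feasible basis be given.

**Step 1 (basic idea):** Read the reduced costs. A rational function is the sum of a proper fraction and a polynomial, and each realization supplies one of the two.

**Step 1 (implementation):** Let $y$ be an entry of $T$, $Tf$ or $g^\top T$. The first realization gives $y$ modulo $K[\varepsilon]$, and hence its proper part. Multiply the second block of $\hat T$ by $t^\tau$, $t^\tau f$ or $t^\tau g^\top$, respectively. These have entries in $K[t]$, so the second realization gives $t^{-1}y$ modulo $K[t]$. Compute the principal part of this fraction at $t=0$ by power series division. Multiplied by $t$, it is the polynomial part of $y$.

**Step 2:** If no reduced cost is positive for small $\varepsilon$, stop: the basis is a-optimal. Otherwise choose the entering index $k$ by Dantzig's or Bland's rule. The sign of a rational function is read from the lowest nonzero coefficients of its numerator and denominator.

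**Step 3:** Read $y_k$ and $x_B$ as in Step 1. If $y_k$ has no positive entry, stop: the program is unbounded for small $\varepsilon$. Otherwise perform the ratio test by cross-multiplication. Let $f$ be the entering column of $C$ minus the leaving column, and let $g$ be the unit vector of the leaving position.

**Step 4 (basic idea):** Update the first realization. The new term in (3) adds one cyclic summand to $G$. The resulting modules $\mathcal K$ and $\mathcal K^*$ are cyclic, and Lemma 1 of the Appendix factors out a cyclic submodule in nearly linear time.

**Step 4 (implementation):**

**Step 4a)** Compute $u,v,\delta'$ in (3), as in Step 1.

**Step 4b)** Put $G^+=R/(\delta\delta')\oplus G$, $\ \xi_j^+=(v_j,\xi_j)$ and $\chi_i^+=(u_i,\chi_i)$.

**Step 4c)** With $d=\gcd(\delta',f_1,\dots,f_m)$ and $d^*=\gcd(\delta',g_1,\dots,g_m)$, compute

$$\kappa=\Big(\frac{\delta'}{d},\ -\sum_{j\le m}\frac{f_j}{d}\,\xi_j\Big)\in G^+,\qquad \psi=\Big(\frac{\delta'}{d^*},\ \sum_{i\le m}\frac{g_i}{d^*}\,\chi_i\Big)\in (G^+)^* .$$

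Let $\theta$ be the denominator of $\psi(\kappa)$ in lowest terms.

**Step 4d)** Apply Lemma 1 to form $G_1=G^+/R\kappa$. Transfer the elements $\xi_j^+$ and the characters $\chi_i^+$ and $\theta\psi$ to $G_1$.

**Step 4e)** Exchange the roles of elements and characters, and apply Lemma 1 to form $G_1^*/R\theta\psi$. Its dual is the new module $G$.

**Step 5:** Apply Steps 4b–4e over $K[t]$ to the second realization, for the update $\hat M+(t^{\tau+1}f)(t^\tau g)^\top$. By (6), the quantities required in (3) are entries of $\delta,\delta',u,v$ multiplied by powers of $t$. Return to Step 1.

**Proposition 1** *Let $R=K[\varepsilon]$ or $R=\mathbb Z$. Given a minimal realization of $T$, any update, and the quantities in (3), Steps 4b–4e produce a minimal realization of $T'$ in $\tilde O(mn\tau)$ operations.*

PROOF: Since $s_1\mid\delta$, the module $G^+$ is a chain module, and its weight is $\tilde O(m\tau)$. By (3), Step 4b gives a realization of $T'$. We determine its modules $\mathcal K$ and $\mathcal K^*$.

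An element $(\alpha,\xi)$ lies in $\mathcal K$ exactly when

$$(\chi_i(\xi))_i=-\frac{\alpha u}{\delta\delta'}=-M^{-1}\frac{\alpha f}{\delta'}\pmod{R^m}.$$

By (5), a solution $\xi$ exists if and only if $\alpha f/\delta'\in R^m$, that is, if and only if $\delta'/d$ divides $\alpha$. The solution is unique. Since the first $m$ columns of $T$ form $M^{-1}$, the solution for $\alpha=\delta'/d$ is the one in Step 4c. Hence $\mathcal K=R\kappa$.

Every character of $G^+$ has the form $(\alpha,\sum_ih_i\chi_i)$ with $h\in R^m$. It lies in $\mathcal K^*$ exactly when $(h-\alpha g/\delta')^\top T$ has entries in $R$. In that case, multiplying the first $m$ entries on the right by $M$ gives $\alpha g/\delta'\in R^m$. Conversely, if $\alpha g/\delta'\in R^m$, we may take $h=\alpha g/\delta'$. The second component of the character is determined by $\alpha$, because the $\xi_j$ generate $G$. Hence $\mathcal K^*=R\psi$.

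The characters of $G_1$ are those of $G^+$ that vanish at $\kappa$. So Step 4d gives a realization of $T'$ with $\mathcal K=0$, in which $\mathcal K^*$ consists of the multiples of $\psi$ vanishing at $\kappa$. These are the multiples of $\theta\psi$. Step 4e therefore makes $\mathcal K^*$ zero. It replaces $G_1$ by a submodule containing the images of all $\xi_j^+$, so $\mathcal K$ remains zero.

The computation consists of $O(n)$ ring operations, module operations and transfers, each of cost $\tilde O(m\tau)$. □

**Theorem 1** *A fast tableau exists over $K[\varepsilon]$ for every field $K$. Consequently, given an a-feasible basis of (1), (2) and after a set-up of $\tilde O(m^2np)$ operations, every iteration of the above method takes $\tilde O(mnp)$ arithmetic operations and comparisons. With Bland's rule the method stops after finitely many iterations, with an a-optimal basis or a proof that the program is unbounded for all small $\varepsilon>0$.*

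PROOF: Both realizations have weight $O(m\tau)$, which gives the space bound. Step 1 performs (i) and (ii) of Definition 2, since all the fractions involved have degree $O(m\tau)$. By Proposition 1, Steps 4 and 5 perform an arbitrary update within the bound (iii). The set-up for a given basis was described in Section 2.

Steps 2 and 3 add $O(n)$ multiplications and sign tests of polynomials of degree $O(mp)$. Only finitely many rational functions can occur in these tests. The run therefore coincides with that of the ordinary simplex method at every sufficiently small fixed $\varepsilon>0$, and that run is finite under Bland's rule [4]. □

**Remark 1** *No nondegeneracy or boundedness assumption is needed. An a-feasible basis can be found by applying the same method to the usual phase 1 program. For generic data the last row of $T$ has order $mnp$ coefficients, so the bound is optimal up to logarithmic factors among methods that write out this row.*

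**Remark 2** *Blackwell optimal policies can be computed from a program of the form (1), (2) with $p=1$ [11]. With $m$ states and $n$ state–action pairs, each simplex switch of the policy therefore costs $\tilde O(mn)$ operations.*

**Corollary 1** *Let $P\in K^{m\times m}$ be arbitrary. After $\tilde O(m^3)$ operations of preprocessing, the Frobenius form $QPQ^{-1}$ and the matrices $Q$ and $Q^{-1}$ can be maintained explicitly and deterministically, in $\tilde O(m^2)$ field operations for each rank-one update of $P$.*

PROOF: Take $M=\varepsilon I-P$ and $C=I$. By (5), the map $Q:h\mapsto\sum_jh_j\xi_j$ is a $K$-linear bijection from $K^m$ to $G$ that turns $P$ into multiplication by $\varepsilon$. In the basis $\varepsilon^lz_k$, $0\le l<\deg s_k$, this multiplication is the Frobenius form. The columns of $Q$ are the coefficient lists of the $\xi_j$.

At infinity, $M^{-1}h=h/\varepsilon+O(\varepsilon^{-2})$. Hence the $i$-th entry of $Q^{-1}(\varepsilon^lz_k)$ is the coefficient of $\varepsilon^{-l-1}$ in the expansion of $\chi_i(z_k)$ at infinity. Power series division gives all these entries in $\tilde O(m^2)$ operations. □

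## 4 Generalizations

We now turn to bit complexity, starting with $R=\mathbb Z$. Proposition 1 maintains $T$ modulo 1, so it remains to approximate each answer with error less than $1/2$. Singular values take the place of invariant factors.

Put $N=20n$, $\ell=\tau+\log N$ and $H=m\ell$. Logarithms are binary, norms are Euclidean or spectral, and $\sigma_k$ denotes the $k$-th largest singular value (zero beyond the rank). Hadamard's inequality and $|\det M|\ge1$ give

$$\prod_k\big(1+\sigma_k(T)^2\big)=\frac{\det(MM^\top+CC^\top)}{(\det M)^2}\le(2n4^\tau)^m\le4^H .$$

It follows that

$$\sigma_k(T)\le2^{H/k}. \tag{7}$$

A *pair* $(x,y)$ consists of an integer vector $x$ and a vector $y$ with $\|y\|\le1$, stored as an integer vector divided by $2^e$, $e\ge0$. Its *height* is $\max(e,\log\|x\|)$. The *value* of a list of pairs is the sum of the matrices $xy^\top$. Lemma 2 of the Appendix rewrites a list, almost preserving its value, so that the heights in its tail are controlled by the singular values.

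**Theorem 2** *A fast tableau exists over $\mathbb Z$. Consequently, for a linear program with $\tau$-bit integer data and a given feasible basis, every exact simplex iteration with Dantzig's or Bland's rule takes $\tilde O(mn\tau)$ bit operations, after a set-up of $\tilde O(m^2n\tau)$ bit operations.*

PROOF: First suppose that we start from $M=I$ and make at most $3m$ updates. Let $\Omega=2^\tau N^5$. Besides a minimal realization, we keep lists $\mathcal L_0,\mathcal L_1,\dots$ of pairs whose total value approximates $\Omega(T-C)$. Initially they are empty.

*The schedule.* At each update, obtain $u,v$ from exact queries. Let $2^e$ be the least power of two that is at least $\max(1,\|v\|)$. Append to $\mathcal L_0$ the pair consisting of the rounded vector $2^e\Omega u/(\delta\delta')$ and $v/2^e$. Its height is $O(H)$, and it represents $\Omega(T'-T)$ with error at most $N$.

Let $\beta\ge4$ be an integer, fixed below. Whenever the number of updates is a multiple of $\beta^j$, finish the running job of level $j$, if any, and start a new one. The levels are treated in increasing order.

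A job of level $j$ applies Lemma 2 to a copy of the current list $\mathcal L_j$. Its work is spread evenly over the next $\beta^j$ updates. When it finishes, its input pairs are deleted from $\mathcal L_j$. The first $\beta^{j+1}$ output pairs go to $\mathcal L_j$, and any others go to $\mathcal L_{j+1}$.

*Errors.* There are at most $3m$ pairs in all. At most $\sum_{i\ge j}3m/\beta^i\le 4m/\beta^j$ jobs of level $j$ or higher are finished. By Lemma 2(a), the total value stays within $3mN+8mN^3\le N^4$ of $\Omega(T-C)$. By Lemma 2(b), all heights are at most $c_0H$, for an absolute constant $c_0\geq1$ independent of $\beta$. Fix

$$L=\lceil\log(c_0H)\rceil,\qquad\beta=6L .$$

*Lengths.* We claim that at most $\beta^j$ new pairs arrive in $\mathcal L_j$ between consecutive starts of level $j$, or before the first start. This is clear for $j=0$. If it holds for $j$, a job of level $j$ has at most $\beta^{j+1}+\beta^j$ input pairs and passes on at most $\beta^j$. At most $\beta$ such jobs finish in one period of level $j+1$, which proves the claim for $j+1$.

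Thus $\mathcal L_j$ never has more than $\beta^{j+1}+2\beta^j$ pairs, and $\mathcal L_0,\dots,\mathcal L_{j-1}$ together have at most $2\beta^j$. Only levels with $\beta^j\le3m$ are used.

*Heights.* Fix $j$. Let $\eta$ be the maximum of $H/\beta^j$ and all heights that have so far occurred in $\mathcal L_{j+1},\mathcal L_{j+2},\dots$ Consider the value $Y$ of $\mathcal L_j$ when a job of level $j$ starts. It differs from $\Omega T$ by a matrix of rank at most $2\beta^j$ plus a matrix of norm at most $\Omega\|C\|+N^4+N2^\eta$. Weyl's inequality and (7) give

$$\sigma_{3\beta^j+1}(Y)\le\Omega2^{H/\beta^j}+\Omega\|C\|+N^4+N2^\eta\le2^{\eta+O(\ell)} .$$

Apply Lemma 2(c) with $\rho=3\beta^j$, so that $2\rho L=\beta^{j+1}$. The pairs passed to $\mathcal L_{j+1}$ have height at most $\eta+O(\ell)$. By Lemma 2(b), finishing a job of a higher level also increases $\eta$ by at most $O(\ell)$. Nothing else changes $\eta$. Hence at all times

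$$\eta\le H/\beta^j+(4m/\beta^j)\,O(\ell)=O(H/\beta^j).$$

*Costs.* The list $\mathcal L_j$ has $O(\beta^{j+1})$ pairs of height $O(H/\beta^{j-1})$. Since $\beta=O(\log H)$, a job of level $j$ costs

$$\tilde O\big(N\beta^{2j+2}H/\beta^{j-1}\big)=\tilde O(\beta^jnH),$$

which is $\tilde O(nH)$ per update. There are $O(\log(2m))$ levels. The heights of all stored pairs add up to $\tilde O(H)$, so the space used is $\tilde O(nH)$.

To answer a query, compute the contribution of each pair, round it to integers, and add the results list by list. Then add the contribution of $\Omega C$ and divide by $\Omega$. This costs $\tilde O(H)$ for an entry and $\tilde O(nH)$ for a product. The error in each component is at most

$$(N^4\sqrt n\,2^\tau+N)/\Omega<1/2 .$$

Together with the residue modulo 1, this determines the exact answer.

*Unlimited updates.* Every $m$ updates, start a new copy of the whole structure from $I$. It makes two updates for each update of $M$. It first makes the $m$ column replacements that lead to the matrix current at its start, and then the updates received since. It catches up after $m$ updates of $M$, answers the queries during the next $m$, and is discarded. Each copy makes at most $3m$ updates, and only a constant number of copies exist at once.

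Since $H=\tilde O(m\tau)$, we have a fast tableau. The statement about the simplex method follows from Section 2. □

Theorem 1 counts operations on coefficients without regard to their length. Modular arithmetic turns it into a bound on bit operations.

**Theorem 3** *Suppose that the polynomials in (1), (2) have $\tau$-bit integer coefficients and that an a-feasible basis is given. After a set-up of $\tilde O(m^3np\tau)$ bit operations, every exact iteration with Dantzig's or Bland's rule can be performed deterministically in $\tilde O(m^2np\tau)$ bit operations.*

PROOF: The determinant $\delta$ and the entries of $\delta T$ are zero or, up to sign, minors of $C$. Their coefficients are therefore less than $2^h$ in absolute value, for an integer $h=\tilde O(m\tau)$. For each of the first $2h+1$ primes $q$, keep a fast tableau over $\mathbb F_q[\varepsilon]$.

Let $S$ be the set of columns of $C$ that form $M$. Since $M$ may be singular modulo $q$, the tableau for $q$ uses its own basis $S_q$ of columns of $C$. We keep the invariant that $S\cap S_q$ spans $S$ over $\mathbb F_q(\varepsilon)$, as follows.

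- When a column $l\in S_q$ leaves $S$, read its row in the tableau for $q$. If a remaining column of $S$ has a nonzero entry there, exchange it for $l$; this preserves the span of the old intersection. Otherwise $l$ is not needed to span the remaining columns.
- When a column $k\notin S_q$ enters $S$, read its tableau column. If it has a nonzero coefficient on a member of $S_q\setminus S$, exchange the two. Otherwise $k$ is already spanned.

Each iteration thus needs at most two updates for each prime. The set-up starts from the identity basis and an empty set $S$, and inserts the initial columns one at a time.

Whenever $\delta\not\equiv0\pmod q$, the invariant gives $S_q=S$. The tableau for $q$ then supplies $\delta$ and $\delta T$ modulo $q$, after a known permutation and change of sign. A nonzero coefficient of $\delta$ has fewer than $h$ prime divisors, so at least $h+1$ primes are usable. Their product is at least $2^{h+1}$. Fast Chinese remaindering [10] recovers each of the $O(mnp)$ required coefficients in $\tilde O(h)$ bit operations. The updates, and the polynomial products in Steps 2 and 3, also cost $\tilde O(h\,mnp)$ in total. □

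## Appendix

This appendix proves the two lemmas used above.

**Lemma 1** *Let $G$ be a chain module of weight $W$, and let $\kappa\in G$. In $\tilde O(W)$ operations one can construct a chain module $G'$ with moduli $s_k'\mid s_k$ and an isomorphism $G/R\kappa\cong G'$. Any element of $G$, and any character of $G$ that vanishes at $\kappa$, can then be transferred to $G'$ in $\tilde O(W)$ operations.*

PROOF: We use a standard device (compare [22]). Given $a,a'$ and $s\ne0$, one can find $\mu$ with

$$\gcd(a+\mu a',s)=\gcd(a,a',s) \tag{8}$$

in nearly linear time. Divide the three elements by their gcd, and let $\mu$ be the largest divisor of $s$ coprime to $a$. It equals $s/\gcd(s,\,a^e\bmod s)$ for any integer $e>\operatorname{size}(s)$. Every prime factor of $s$ divides exactly one of $a$ and $\mu a'$, which proves (8).

If $\gamma=\gcd(a,s)$, applying (8) to $a/\gamma$, $s/\gamma$ and $s$ gives a unit $\lambda$ modulo $s$ with $a\equiv\lambda\gamma\pmod s$.

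We change the generators in three passes. Write $\kappa=\sum a_kz_k$ in the current generators.

*First pass.* For $k=1,\dots,r$ do the following. If $k>1$, choose $\mu$ by (8) for $a_k,a_{k-1},s_k$, and replace $z_{k-1}$ by $z_{k-1}-\mu z_k$. This is an automorphism of $G$, because $s_k\mid s_{k-1}$, and it replaces $a_k$ by $a_k+\mu a_{k-1}$. Then multiply $z_k$ by a unit modulo $s_k$, so that $a_k$ becomes $\gamma_k=\gcd(a_k,s_k)$. At the end,

$$\kappa=\sum_k\gamma_kz_k,\qquad\gamma_k\mid s_k,\qquad\gamma_k\mid\gamma_{k-1}\quad(k>1).$$

*Second pass.* Put $q_1=0$ and $q_k=\gamma_{k-1}/\gamma_k$ for $k>1$. Pass to the generators $w_k=z_k+q_kw_{k-1}$, where $w_0=0$. Then $\gamma_kw_k=\sum_{i\le k}\gamma_iz_i$, so $G/R\kappa$ has the defining relations

$$s_kw_k-s_kq_kw_{k-1}=0\quad(1\le k\le r),\qquad\gamma_rw_r=0. \tag{9}$$

In the quotient, $\gamma_kw_k=-\sum_{i>k}\gamma_iz_i$ is annihilated by $s_k$. Hence $s_k^2w_k=0$.

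*Third pass.* Put $\rho_r=\gamma_r$ and let $k=r,\dots,1$. At stage $k$, the generators $w_1,\dots,w_k$ are subject to the first $k$ relations in (9) and to $\rho_kw_k=0$, where $\rho_k\mid\gamma_ks_k$. Compute

$$s_k'=\gcd(s_k,\rho_k)=\alpha s_k+\alpha'\rho_k .$$

Combine the two relations containing $w_k$ by the matrix

$$\begin{bmatrix}\alpha&\alpha'\\-\rho_k/s_k'&s_k/s_k'\end{bmatrix},$$

which has determinant one. They become $s_k'z_k'=0$ and $\rho_{k-1}w_{k-1}=0$, where

$$z_k'=w_k-\alpha\frac{s_k}{s_k'}q_kw_{k-1},\qquad\rho_{k-1}=\frac{s_k\rho_k}{s_k'}\,q_k .$$

Replace the generator $w_k$ by $z_k'$. It occurs in no other relation, so it splits off a summand $R/(s_k')$.

For $k>1$, the element $\rho_{k-1}=\operatorname{lcm}(s_k,\rho_k)q_k$ divides $\gamma_ks_kq_k=\gamma_{k-1}s_k$, so the induction continues. Also $s_k$ divides both $\rho_{k-1}$ and $s_{k-1}$, whence $s_k'\mid s_k\mid s_{k-1}'$. For $k=1$ the second relation is empty. We have obtained a chain module.

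Each change of generators alters one coordinate of an element and one value of a character. Every generator with index $k$, at any stage, is annihilated by $s_k^2$ in the quotient. We may therefore keep coordinates modulo $s_k^2$, and character values as fractions with denominator $s_k^2$. Stage $k$ of each pass uses a constant number of ring operations and applications of (8), on operands of size $O(1+\operatorname{size}s_{k-1})$, where $s_0=s_1$. These sizes add up to $O(W)$. □

**Lemma 2** *Let $N\geq20$ and $w\ge1$. Consider a list of $r\le N$ pairs of height at most $w$, with vectors of dimension at most $N$ and with value $Y$. In $\tilde O(Nr^2w)$ bit operations one can compute a list of $r$ pairs such that:*

*(a) its value is within $2N^3$ of $Y$;*

*(b) its heights are at most $w+8\log N$;*

*(c) for all integers $\rho\ge1$ and $L\ge\log w$, the pairs after the first $2\rho L$ have height at most $\log(1+\sigma_{\rho+1}(Y))+O(\log N)$.*

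PROOF: Let $\lfloor\cdot\rceil$ denote rounding to nearest integers. A *sweep* of the list $(x_i,y_i)$ consists of steps $k=1,\dots,r$.

At step $k$, choose a pivot index $j$ that maximizes $\|x_j\|$, and call this norm $\nu_k$. If $\nu_k=0$, output a zero pair. Otherwise let $\hat\nu_k$ be the power of two in $[\nu_k,2\nu_k)$, and put $\mu_i=x_i^\top x_j/\nu_k^2$, so that $|\mu_i|\le1$. Output the pair

$$x_k'=\sum_i\lfloor\hat\nu_k\mu_iy_i\rceil,\qquad y_k'=x_j/\hat\nu_k .$$

Then replace all the $x_i$ simultaneously by $\lfloor x_i-\mu_ix_j\rceil$. A pivot vector becomes zero and stays zero, so all $x_i$ vanish at the end.

The algorithm sweeps the given list and then sweeps the output.

Without rounding, step $k$ would subtract exactly $y_k'x_k'^\top$ from the value of the list. The roundings contribute an error of at most $r\sqrt N$ per step. A sweep therefore transposes the value with error at most $N^3$, which proves (a).

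A step increases each $\|x_i\|$ by at most $\sqrt N/2$, and a nonzero $\nu_k$ is at least 1. Hence

$$\nu_l\le N^2\nu_k\quad(l\ge k),\qquad\|x_k'\|\le N^2\nu_k. \tag{10}$$

So a sweep raises the maximal height by at most $4\log N$, which proves (b). It uses $O(Nr^2)$ operations on numbers of $O(w+\log N)$ bits, which gives the cost.

For (c), consider either sweep. Let $U$ and $V$ have the input vectors $x_i$ and $y_i$ as columns. Let $q_k$ be the normalized pivot vector of step $k$, or zero if $\nu_k=0$, and put $\Pi_k=I-q_kq_k^\top$. Define the $r\times r$ matrix $\Gamma$ by $\Gamma_{ki}=q_k^\top x_i$, with $x_i$ taken just before step $k$.

By Pythagoras' theorem, each map

$$J_l:\ z\mapsto\big(q_k^\top\Pi_{k-1}\cdots\Pi_{l+1}z\big)_{k>l},$$

padded with zeros for $k\le l$, has norm at most one. Column $i$ of $\Gamma$ is $J_0$ applied to the input vector $x_i$, plus the images under $J_l$ of its rounding errors at the steps $l\geq1$. Thus

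$$\Gamma=J_0U+E, \tag{11}$$

where the columns of $E$ have norm at most $r\sqrt N/2$. In particular, $\|E\|\le N^2$ and $\|EV^\top\|\le N^3/2$.

Let $U'$ have the output vectors $x_k'$ of the first sweep as columns. Then $U'^\top=D\Gamma V^\top+E'$, with $D$ diagonal, $\|D\|\le2$ and $\|E'\|\le N^2$. Since $UV^\top=Y$, formula (11) gives

$$\sigma_{\rho+1}(U')\le2\sigma_{\rho+1}(Y)+N^3+N^2 .$$

From now on, $\Gamma$ and $\nu_k$ refer to the second sweep, whose input matrix is $U'$. Applying (11) again, we get

$$\sigma_{\rho+1}(\Gamma)\le S:=3N^3\big(1+\sigma_{\rho+1}(Y)\big).$$

Suppose that $k+2\rho\le r$ and $\nu_{k+2\rho}\ne0$. Take the submatrix of $\Gamma$ formed by rows $k,\dots,k+2\rho-1$ and their pivot columns. It is triangular with diagonal $\nu_k,\dots,\nu_{k+2\rho-1}$. By (10), its diagonal entries are at least $\nu_{k+2\rho}/N^2$ and its norm is at most $N^3\nu_k$. Its last $\rho$ singular values are at most $S$. Its determinant therefore satisfies

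$$(\nu_{k+2\rho}/N^2)^{2\rho}\le|\det|\le(N^3\nu_k)^\rho S^\rho ,$$

which gives

$$\log\frac{\nu_{k+2\rho}}{N^7S}\le\frac12\log\frac{\nu_k}{N^7S}.$$

For $k=1$ the logarithm on the right is at most $w$, because $\nu_1\le N^42^w$. After $L$ applications we obtain $\nu_{2\rho L+1}\le2N^7S$, provided that this index exists. By (10), every output pair from that index on has height at most $\log(2N^{11}S)$. This proves (c). □
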